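# THE SLOWEST RATE OF THE HEAVILY WEIGHTED EMPIRICAL PROCESS UNDER A BOUNDED COPULA DENSITY

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: Copula; empirical process; heavy weights; Kendall distribution; log-star function; Pareto minima.*

## ABSTRACT

For continuous densities on $[0,1]^d$, $d\ge2$, that are bounded away from zero, Einmahl (1996) showed that the supremum of the empirical process divided by $(F(1-F))^\nu$, $\frac12\le\nu\le1$, has order $n^{\nu-1/2}(\log n)^{\nu(d-1)}$. We determine how far this order can fall when the marginals are uniform and the density is only bounded above. For $\nu>\frac12$ the answer is $n^{\nu-1/2}(\log^*n)^\nu$, where $\log^*$ is the inverse of the tower function. With this norming, the supremum is asymptotically stochastically at least $((d+1)/Y)^\nu$ along a subsequence, and at least $(d/Y)^\nu$ along a set of logarithmic density one, $Y$ being standard exponential. Both constants are sharp. The first law is the limit along all $n$ for a continuous density bounded by any prescribed $M>1$. For the same density and $\nu=\frac12$, the supremum grows at the one dimensional Jaeschke–Eicker rate.

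## 1. INTRODUCTION AND MAIN RESULTS

Let $X_1,X_2,\dots$ be independent random vectors in $[0,1]^d$ with continuous distribution function $F$. Write $F_n$ for the empirical distribution function of the first $n$ of them and $\alpha_n=n^{1/2}(F_n-F)$. We study
$$S_{n,\nu}=\sup_{t\in[0,1]^d}\frac{|\alpha_n(t)|}{(F(t)(1-F(t)))^\nu},\qquad \nu\in[\tfrac12,1],$$
with $0/0=0$. The law of $S_{n,\nu}$ depends only on the copula of $F$, so we take the marginals to be uniform.

In dimension one, the limit theorem of Jaeschke (1979), see also Eicker (1979), implies
$$S_{n,1/2}/(2\log\log n)^{1/2}\to_P1. \tag{1.1}$$
For $\nu>\frac12$, Mason (1983) found the limit law of $n^{1/2-\nu}S_{n,\nu}$. For $d\ge2$, Einmahl (1996) proved that
$$\frac{S_{n,\nu}}{n^{\nu-1/2}(\log n)^{\nu(d-1)}}\to_d\frac1{((d-1)!\,Y)^{\nu}}, \tag{1.2}$$
with $Y$ standard exponential, whenever $F$ has a continuous density $f$ on $[0,1]^d$ with $\inf f>0$. In his Remark 4 he notes that slower rates exist, since a distribution on the diagonal behaves as in dimension one.

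That example is singular. We ask for the slowest rate when the upper bound on the density is kept and the lower bound is given up. Let $\mathcal F_M$ be the class of distribution functions on $[0,1]^d$ with uniform marginals and a density bounded by $M$. Every distribution in Einmahl's theorem has its copula in some $\mathcal F_M$. For $\nu>\frac12$ the slowest rate in this class turns out to lie strictly between Mason's and Einmahl's.

Let $\log^*x$ be the number of times the logarithm must be applied to $x$ to reach a value at most 1, and put
$$\ell_n=\log^*n,\qquad b_n=n^{\nu-1/2}\ell_n^{\,\nu}.$$
A set $\mathcal N\subset\mathbb N$ has logarithmic density one if $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$. Note that $P((c/Y)^\nu\le x)=\exp(-cx^{-1/\nu})$. Our first result is the lower bound.

**THEOREM 1.** Let $d\ge2$, $M<\infty$ and $F\in\mathcal F_M$. There are an infinite set $\mathcal N_1$ and a set $\mathcal N_2$ of logarithmic density one such that, for all $\nu\in(\frac12,1]$ and $x>0$,
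$$\limsup_{n\in\mathcal N_1}P(S_{n,\nu}\le xb_n)\le\exp(-(d+1)x^{-1/\nu}), \tag{1.3}$$
$$\limsup_{n\in\mathcal N_2}P(S_{n,\nu}\le xb_n)\le\exp(-d\,x^{-1/\nu}). \tag{1.4}$$

Thus no norming of order $o(b_n)$ makes $S_{n,\nu}$ tight, and $S_{n,\nu}/b_n\to_d(c/Y)^\nu$ is impossible for $c<d+1$. The value $d+1$ does occur.

**THEOREM 2.** Let $d\ge2$ and $M>1$. There is an $F\in\mathcal F_M$, with a density that is continuous on $[0,1]^d$ and positive on $(0,1]^d$, for which (1.1) holds and, as $n\to\infty$,
$$\frac{S_{n,\nu}}{n^{\nu-1/2}(\log^*n)^\nu}\to_d\Big(\frac{d+1}Y\Big)^\nu\qquad\text{for every }\nu\in(\tfrac12,1]. \tag{1.5}$$

**Remark 1.** This distribution meets all conditions for (1.2), except that its density vanishes on part of the boundary. It is within $M-1$ of the uniform distribution in total variation. Theorem 2 also settles the slowest rate for $\nu=\frac12$: restricting the supremum to $t=(t_1,1,\dots,1)$ shows that no continuous $F$ has a rate slower than (1.1).

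The next result shows that the constant in (1.4) is sharp as well, and that some sample sizes have to be excluded.

**THEOREM 3.** Let $d\ge2$ and $M>1$. Each of the following holds for some $F\in\mathcal F_M$ with a density that is continuous on $[0,1]^d$ and positive on $(0,1]^d$.

(a) Along a set of logarithmic density one, $S_{n,\nu}/b_n\to_d(d/Y)^\nu$ for all $\nu\in(\frac12,1]$.

(b) Along a subsequence, $S_{n,\nu}/b_n\to_P0$ for all $\nu\in(\frac12,1]$.

**Remark 2.** The proofs go through the Kendall distribution function $K(s)=P(F(X_1)\le s)$; see Genest and Rivest (1993). The ratio $K(s)/s$ is essentially the capacity function of Alexander (1987) for lower orthants. That paper and Giné and Koltchinskii (2006) bound weighted empirical processes in terms of a given capacity function. Our passage from $K$ to $S_{n,\nu}$ (Proposition 2) combines their peeling method with Einmahl's reduction to $\min_iF(X_i)$. The new part is the determination of how small $K(s)/s$ can be on $\mathcal F_M$ (Propositions 1 and 3). As in the graph colouring bound of Linial (1992), $\log^*$ arises by repeating a step that costs one exponential.

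**Remark 3.** The expected number of Pareto minimal points among $X_1,\dots,X_n$ is
$$e_n=nE(1-F(X_1))^{n-1}=n(n-1)\int_0^1K(s)(1-s)^{n-2}\,ds.$$
For independent coordinates, $e_n\sim(\log n)^{d-1}/(d-1)!$. Fill and Sun (2024) show that, for fixed $n$, every value in $[1,n]$ occurs for some continuous $F$. Inserting Proposition 1 in the integral gives, for every $F\in\mathcal F_M$,
$$\limsup_{n\to\infty}\frac{e_n}{\log^*n}\ge d+1,\qquad \liminf_{n\in\mathcal N_2}\frac{e_n}{\log^*n}\ge d.$$
The distribution of Theorem 2 has $K(s)\sim(d+1)s\log^*(1/s)$, and hence $e_n\sim(d+1)\log^*n$.

## 2. PROOFS

We also write $P$ for the law of $X_1$, and $P_n$ for the empirical measure. The symbol $\vee$ denotes the componentwise maximum, and $C$ denotes constants. We use two known inequalities and an elementary property of $\log^*$.

**FACT 1** (Kiefer (1961)). For every distribution on $\mathbb R^d$ and every $n$, $E\sup_t|\alpha_n(t)|\le C(d)$.

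**FACT 2** (Bousquet (2002)). Let $Z$ be the supremum of $n|P_n(A)-P(A)|$ over a countable class of sets with $P(A)(1-P(A))\le s$. For $x>0$, with probability at least $1-e^{-x}$,
$$Z\le EZ+(2x(ns+2EZ))^{1/2}+x/3\le2EZ+(2nsx)^{1/2}+2x.$$

**FACT 3.** Fix $0<c<C$. If $u_0$ is large enough and $e^{cu_i}\le u_{i+1}\le e^{Cu_i}$, then $\log^*u_i=\log^*u_0+i+O(1)$, uniformly in $i$ and $u_0$.

Indeed, $cu_{i+1}/2\ge\exp(cu_i/2)$ and $2Cu_{i+1}\le\exp(2Cu_i)$, while a constant factor changes $\log^*$ by $O(1)$.

We begin with the lower bound. Let $F\in\mathcal F_M$, and put $j^+=j+1$ for $j<d$ and $d^+=1$. For $0\le x\le\tau$ let $y_j(x,\tau)$ be the smallest number for which
$$O_j(x,\tau)=\{t:\ t_j\le e^{-x},\ t_{j^+}\le y_j(x,\tau)\}$$
has probability $e^{-\tau}$. This is a lower set, so $F\le e^{-\tau}$ on it. Each $y_j$ decreases in $\tau$. Put $y=\sum_jy_j\in[0,d]$ and
$$N(x,\tau)=e^\tau\sum_{j=1}^dP\{t:\ F(t)\le e^{-\tau},\ t_j\le e^{-x}\}.$$
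Any two of the sets in this sum intersect in probability at most $Me^{-2x}$. Hence
$$e^\tau K(e^{-\tau})\ge N(x,\tau)-d^2M\qquad(x\le\tau\le2x). \tag{2.1}$$
The density bound also gives, for every interval $I$ of length $\eta$,
$$P\{t:\ t_j\le e^{-x},\ t_{j^+}\in I\}\le M\eta e^{-x}. \tag{2.2}$$

**LEMMA 1.** There is an $h_0=h_0(d,M)$ such that the following hold for $h\ge h_0$, $\eta=e^{-5h}$ and $x\ge0$.

(a) If $x\le v\le\tau\le v+3h$ and $y(x,\tau)-y(x,\tau+h)\le\eta$, then
$$N(x,\tau)\ge N(v,\tau)+d(1-2e^{-h}).$$

(b) The interval $[x,x+e^{11h}]$ contains an interval $[x',x'+h]$ such that, for all $\tau\in[x',x'+h]$,
$$N(x,\tau)\ge N(x',\tau)+(d+1)(1-2e^{-h}).$$

**PROOF.** We may assume $e^h\ge M$.

(a) For each $j$, the set $O_j(x,\tau)\setminus O_j(x,\tau+h)$ has probability $(1-e^{-h})e^{-\tau}$, and on it $t_{j^+}$ is confined to an interval of length $\eta$. By (2.2), its part with $t_j\le e^{-v}$ has probability at most $M\eta e^{3h-\tau}\le e^{-h-\tau}$. Therefore
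$$P\{F\le e^{-\tau},\ e^{-v}<t_j\le e^{-x}\}\ge(1-2e^{-h})e^{-\tau}.$$
Now sum over $j$.

(b) Let $u=2h(e^{5h}+2)$. For large $h$ we have $\lceil d/\eta\rceil u\le e^{11h}$. So there is an interval $[z,z+u]\subset[x,x+e^{11h}]$ on which $y(x,\cdot)$ decreases by at most $\eta$.

Since $y_1\in[0,1]$, one of the points $v=z+2hi$, with $i$ an integer in $[0,1/\eta]$, satisfies
$$y_1(v,v+2h)\le y_1(v+2h,v+4h)+\eta.$$
Put $x'=v+2h$ and let $\tau\in[x',x'+h]$. Then $\tau$ and $\tau+h$ lie in $[z,z+u]$, so (a) applies to $x,v,\tau$.

Moreover, $y_1(v,\tau)\le y_1(x',x'+2h)+\eta$. By (2.2), the part of $O_1(v,\tau)$ with $t_1\le e^{-x'}$ has probability at most
$$e^{-x'-2h}+M\eta e^{-x'}\le2e^{-h-\tau}.$$
Thus $N(v,\tau)\ge N(x',\tau)+1-2e^{-h}$. Adding this to the inequality in (a) proves (b). □

**PROPOSITION 1.** Let $F\in\mathcal F_M$ and
$$\kappa_n=\inf\{K(s)/s:\ 1/(n\ell_n^2)\le s\le\ell_n/n\}.$$
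Then $\limsup_n\kappa_n/\ell_n\ge d+1$, and $\liminf\kappa_n/\ell_n\ge d$ along a set $\mathcal N_2$ of logarithmic density one.

**PROOF.** Let $T$ be large, $T_0=T$ and $T_{i+1}=(\log T_i)/11$. Let $m$ be the last index with $T_m\ge\log^*T$. By Fact 3, $m\sim\log^*T$. Repeated use of Lemma 1(b) gives nested intervals $[x_i,x_i+T_i]$, $0\le i\le m$, with $x_0=T$. On the last of them, adding the $m$ inequalities and using (2.1),
$$e^\tau K(e^{-\tau})\ge(d+1)m(1-2e^{-T_m})-d^2M=(d+1-o(1))\log^*T.$$
This interval lies in $[T,2T]$ and has length at least $\log^*T$. Choosing $n$ with $\log n$ within 1 of its midpoint proves the first assertion.

For the second, take $h_0$ large and put $h_{i+1}=h_i\lceil e^{11h_i}\rceil$. Call the intervals $[rh_i,(r+1)h_i)$, $r=0,1,\dots$, the $i$-cells. Consider an $i$-cell $[v,v+h_i)$, and let $x$ be the left endpoint of the $(i+1)$-cell containing it. Call the $i$-cell bad if
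$$y(x,v)-y(x,v+2h_i)>e^{-5h_i}.$$
By monotonicity, an $(i+1)$-cell contains at most $2de^{5h_i}$ bad $i$-cells, which fill a fraction at most $e^{-h_i}$ of it. If the $i$-cell is not bad, Lemma 1(a) applies with $h=h_i$ to every $\tau$ in it.

Let $T$ be a large power of 2. Now let $m$ be the largest index with $h_m\le T^{1/2}$, and let $k=\lfloor m^{1/2}\rfloor$. Again $m\sim\log^*T$. Retain the $k$-cells that lie in an $m$-cell contained in $[T,2T)$ and in no bad $i$-cell with $k\le i<m$. Their total length is $(1-o(1))T$, and on them
$$e^\tau K(e^{-\tau})\ge d(m-k)(1-2e^{-h_k})-d^2M=(d-o(1))\log^*T.$$
Remove an interval of length $m$ from both ends of each retained cell. As $h_k/m\to\infty$, the total length is still $(1-o(1))T$. Let $\mathcal N_2$ consist of those $n$ for which $\log n$ lies in what remains, for some $T$. This set has the required properties. □

**PROOF OF THEOREM 1.** Let $\xi_n=\min_{i\le n}F(X_i)$. Evaluating $\alpha_n$ at a minimizing observation gives
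$$S_{n,\nu}/b_n\ge(1-n\xi_n)(n\ell_n\xi_n)^{-\nu}.$$
Hence, for $0<\lambda<x^{-1/\nu}$ and all large $n$,
$$P(S_{n,\nu}\le xb_n)\le P\Big(\xi_n>\frac\lambda{n\ell_n}\Big)\le\exp\Big(-nK\Big(\frac\lambda{n\ell_n}\Big)\Big). \tag{2.3}$$
The right side is at most $\exp(-\lambda\kappa_n/\ell_n)$. Apply Proposition 1 and let $\lambda\uparrow x^{-1/\nu}$. □

For the examples we need a converse to (2.3). Put $K_2(s)=P(F(X_1\vee X_2)\le s)$, and note that $K_2\le K^2$.

**PROPOSITION 2.** Let $F$ have uniform marginals and $K(s)\le Cs\log^*(1/s)$ for $0<s\le\frac12$.

(a) Relation (1.1) holds.

(b) Let $c\ge0$. Suppose that along some sequence of sample sizes, for every $\lambda>0$,
$$nK(\lambda/(n\ell_n))\to c\lambda,\qquad n^2K_2(\lambda/(n\ell_n))\to0. \tag{2.4}$$
Then $S_{n,\nu}/b_n\to_d(c/Y)^\nu$ along that sequence, for all $\nu\in(\frac12,1]$.

**PROOF.** Put $W=F(1-F)$ and $Z_n(s)=\sup\{|\alpha_n(t)|:W(t)<s\}$. By right continuity, this is a supremum over countably many $t$.

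If $F(t)\le s$, then $[0,t]\subset A_s:=\{F\le s\}$. If $1-F(t)\le s$, then the complement of $[0,t]$ lies in $A_s':=\{u:\max_ju_j>1-s\}$. Here $P(A_s)=K(s)$ and $P(A'_s)\le ds$. For any Borel set $A$, conditioning on the number of observations in $A$ and using Fact 1 gives
$$E\sup_tn^{1/2}|(P_n-P)(A\cap[0,t])|\le CP(A)^{1/2},$$
and likewise for $A\setminus[0,t]$. Taking $A=A_{2s}$ and $A=A'_{2s}$, we obtain
$$EZ_n(s)\le C(s\ell_n)^{1/2}\qquad(s\ge n^{-2}). \tag{2.5}$$

(a) Let $\beta=\log\log n$. With probability tending to one, no observation falls in $A_s\cup A'_s$ for $s=2/(n\beta)$. In that case $|\alpha_n|/W^{1/2}\le2\beta^{-1/2}$ on $\{W<1/(n\beta)\}$.

The range $1/(n\beta)\le W<\beta^2/n$ is covered by $O(\log\beta)$ dyadic shells. By (2.5), it contributes $O_P(\ell_n^{1/2}\log\beta)=o_P(\beta^{1/2})$.

Cover the remaining range by $O(\log n)$ shells $s/(1+\varepsilon)\le W<s$ with $s\ge\beta^2/n$. Apply Fact 2 with $x=(1+\varepsilon)\beta$ to each, and use (2.5). Outside an event of probability $O((\log n)^{-\varepsilon})$, we get $|\alpha_n|/W^{1/2}\le(1+\varepsilon+o(1))(2\beta)^{1/2}$ on all of them. This proves the upper bound. The lower bound is the one dimensional result applied to the first marginal.

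(b) Fix $\lambda$ and put $s_n=\lambda/(n\ell_n)$. Summing (2.5) over dyadic shells gives, for large $n$,
$$E\sup_{W\ge s_n/2}\frac{|\alpha_n|}{W^\nu}\le C\ell_n^{1/2}s_n^{1/2-\nu}=C\lambda^{1/2-\nu}b_n,$$
with $C$ independent of $\lambda$.

At all other points, $F\le s_n$ or $1-F\le s_n$. With probability at least $1-dns_n-n^2K_2(s_n)\to1$, we have $F_n=1$ on $\{1-F\le s_n\}$ and $nF_n\le1$ on $\{F\le s_n\}$. On this event, a point of these two sets with $F_n\in\{0,1\}$ contributes at most $2n^{1/2}s_n^{1-\nu}=o(b_n)$. A point with $nF_n=1$ contributes at most $(1+o(1))n^{-1/2}\xi_n^{-\nu}$.

By (2.4), $P(n\ell_n\xi_n>u)\to e^{-cu}$ for every $u>0$. Therefore
$$\liminf P(S_{n,\nu}\le xb_n)\ge\exp(-cx^{-1/\nu})-C\lambda^{1/2-\nu}/x.$$
Let $\lambda\to\infty$ and combine with (2.3). □

We now construct the examples. For a finite measure $\rho$ with a density, write $G_\rho(t)=\rho([0,t])$ and $K_\rho(s)=\rho\{G_\rho\le s\}$. Comparison with the first marginal shows that
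$$K_\rho(s)\ge s\quad\text{if $s$ is at most the total mass of }\rho. \tag{2.6}$$

The building block nearly attains (2.6). For $k\ge1$ let $\theta=k/(k+1)$, $c_k=(d+1)(d+2)(k+1)^d$ and
$$\psi_k(u)=c_k(1-\max_ju_j)(\min_ju_j-\theta\max_ju_j)_+,\qquad u\in[0,1]^d.$$
This is a continuous probability density, bounded by $c_k$ and zero on the boundary. Under it, $\max_ju_j$ has distribution function $H(v)=(d+2)v^{d+1}-(d+1)v^{d+2}$. On the support, the joint distribution function is at least $H(\theta\max_ju_j)\ge\theta^{d+1}H(\max_ju_j)$. As $H(\max_ju_j)$ is uniformly distributed, the corresponding measure $\rho$ satisfies
$$K_\rho(s)\le\gamma_ks\quad(s\ge0),\qquad\gamma_k=(1+1/k)^{d+1}. \tag{2.7}$$

A *$k$-needle* in a box is a positive multiple of the image of this measure under the coordinatewise increasing affine map onto the box. It also satisfies (2.7). A *chain* is a finite measure that is a sum of $k$-needles in a sequence of boxes, each lying entirely below its predecessor in the componentwise order. Chains satisfy (2.7) too. This is trivial if $s$ is at least the total mass. Otherwise some box has mass $s'\le s$ below it, and more than $s$ when it is included. Then $K_\rho(s)\le s'+\gamma_k(s-s')$.

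Fix $a\in(0,\frac14)$ and a large power of two $D_0$, depending on $a$ and $d$. Put
$$D_{k+1}=2^{\lfloor D_k/d\rfloor},\qquad L_k=D_0+\dots+D_{k-1}.$$
Then $D_{k+1}$ is a multiple of $8^dD_k$, we have $D_k\le L_{k+1}\le2D_k$, and $\log^*D_k=k+O(1)$ by Fact 3. For $k\ge1$ choose increasing integers $U_k$ with $\log^*U_k\ge k2^{L_{k+1}}$. Let $\pi_k$ be integers with $d\le\pi_k\le d+k$, to be specified later.

Cut $J_k=(a2^{-k},a2^{1-k})$ into $\pi_kD_k$ equal open intervals $I_{k,0},I_{k,1},\dots$, numbered from the top down. For $1\le j\le d$, $k\ge1$ and $L_k\le i\le U_k$ define the box
$$B(j,k,i)=\{t:\ 2^{-i}<t_j<2^{1-i},\ t_l\in I_{k,r}\text{ for all }l\ne j\},$$
where $r$ is the residue of $i-(j+\frac12)D_k$ modulo $\pi_kD_k$. We call $k$ the *level* of the box. Place in $B(j,k,i)$ a $k$-needle of mass $2^{-i-L_k}$.

Call $i$ a *restart* for $(j,k)$ if $r=0$. For fixed $(j,k)$, the boxes fall into *runs* of consecutive $i$, a new run beginning at each restart. The needles of a run form a chain.

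Finally, the *base* is the measure with density $\varphi(t_{(2)})$. Here $t_{(2)}$ is the second smallest coordinate of $t$, and $\varphi$ is 0 on $[0,a]$, linear on $[a,2a]$ and 1 on $[2a,1]$. Let $\mu$ be the sum of the base and all the needles, and put $G=G_\mu$.

For large $D_0$ we have $2^{1-L_k}\le a2^{-k}$, so $t_j$ is the smallest coordinate on $B(j,k,i)$. Hence the boxes are disjoint. They lie in $(0,a)^d$, where the base vanishes. Since $D_k^d\le2^{L_k}$, the density on a box of level $k$ is at most
$$c_k2^{-L_k}(2^k\pi_kD_k/a)^{d-1}\le c_k(2^k(d+k)/a)^{d-1}/D_k.$$
This tends to zero, and for large $D_0$ it never exceeds 1. Each level has finitely many boxes. So $\mu$ has a continuous density $g_0\le1$ on $[0,1]^d$.

The point of the construction is that level $k+1$ lies underneath level $k$ and lifts nearly all of its runs out of $\{G\le s\}$. Each level then contributes only $d$ or $d+1$ chains to $K_\mu(s)$.

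To make this precise, let $2^{-m-1}<s\le2^{-m}$ with $m$ an integer, and let $q=q(m)$ be the largest $k$ with $2L_k<m$. Then $q=\log^*(1/s)+O(1)$. The window
$$\Delta_k=(m-L_{k+1},\,m-L_k]$$
contains exactly one integer congruent to $D_k/2$ modulo $D_k$. So it contains a restart for $(j,k)$ for at most one $j$, and for exactly one $j$ if $\pi_k=d$. Let $R(m)$ be the number of levels $k<q$ for which $\Delta_k$ contains a restart of level $k$.

**PROPOSITION 3.** As $s\downarrow0$,
$$K_\mu(s)=s\,(dq+R(m)+o(q)), \tag{2.8}$$
$$(\mu\otimes\mu)\{(t,t'):G(t\vee t')\le s\}=o(s^2q^2). \tag{2.9}$$

**PROOF.** Let $p$ be the smallest $k$ with $U_k\ge m$. Then $p\to\infty$ and $\log^*m\ge(p-1)2^{L_p}$, so $p\le2^{L_p}=o(q)$. For $p\le k\le q$ the box $B(j,k,m-L_k-1)$ exists and has mass $2^{1-m}>s$. Thus, for these $k$ and every $j$,
$$G(t)>s\quad\text{if } t_j\ge2^{L_k+2-m}\text{ and }t_l\ge a2^{1-k}\text{ for all }l\ne j. \tag{2.10}$$

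*Negligible parts.* Apply (2.10) with $k=p$. A point of the base, or of a level below $p$, can have $G\le s$ only if one of its coordinates is less than $2^{L_p+2-m}$. As $g_0\le1$, these points contribute at most $d2^{L_p+2-m}=o(qs)$ to $K_\mu(s)$.

The levels above $q$ have total mass at most $d\sum_{k>q}2^{1-2L_k}=O(s)$. At level $q$, the boxes with $i>m$ have total mass $O(s)$. The other boxes of level $q$ lie in at most $3d$ runs, because $m\le4D_q$. By (2.7) they contribute $O(s)$.

*Upper bound.* Fix an integer $w\ge5$ and take $s$ so small that $L_p>4(w+1)$. Let $p\le k<q$. Call $B(j,k,i)$ *active* if
$$m-L_{k+1}-w\le i\le m-L_k+w.$$
All these indices lie in $[L_k,U_k]$. The boxes of level $k$ with smaller $i$ miss $\{G\le s\}$, by (2.10) at level $k+1$. Those with larger $i$ have total mass at most $d2^{1-w}s$. The active boxes of level $k$ form at most $2d$ chains. So each level contributes $O(s)$, uniformly in $k$.

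Call $k$ *regular* if $m-L_k$, and hence also $m-L_{k+1}$, has distance more than $w+1$ from $D_k/2+D_k\mathbb Z$. Suppose that $k'>k$ is not regular. Both $D_{k'}/2$ and $L_{k'}-L_k$ are multiples of $D_k$, so $m-L_k$ is within $w+1$ of $D_k\mathbb Z$, and $k$ is regular. Thus at most one $k\in[p,q)$ is not regular.

For regular $k$, the active boxes form $d+1$ chains if $\Delta_k$ contains a restart, and $d$ chains otherwise. By (2.7),
$$K_\mu(s)\le s\big(\gamma_p(dq+R(m))+d2^{1-w}q+o(q)\big). \tag{2.11}$$

*Lower bound.* Let $k\in[p,q)$ be regular. We select one piece from each of its chains. For each $j$, the boxes with $m-L_k\le i\le m-L_k+w$ form a piece. If $\Delta_k$ contains a restart $i_0$ for $(j,k)$, the single box $B(j,k,i_0-1)$ is a further piece. The pieces are disjoint and each has mass at least $s$. All their boxes have $i\ge m-L_{k+1}+w>m/2$.

Let $t\in B(j,k,i)$ belong to a piece. We bound the mass of $[0,t]$ outside that piece. The base gives nothing. A box $B(j,k',i')$ with the same $j$ can meet $[0,t]$ only if $k'\ge k$ and $i'\ge i$. There are four cases.

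1. The boxes with the same $j$ and $k'>k$ give at most $2^{2-i-L_{k+1}}\le2^{2-m-w}$.
2. The boxes with the same $j$, $k'=k$ and $i'>m-L_k+w$ give at most $2^{-m-w}$.
3. The boxes with the same $j$, $k'=k$ and $i<i'\le m-L_k+w$ belong to the piece, unless $i=i_0-1$. In that case $t$ uses the lowest subinterval of $J_k$ and these boxes use higher ones, so they miss $[0,t]$.
4. A box $B(j',k',i')$ with $j'\ne j$ meets $[0,t]$ only if $a2^{-k'}<2^{1-i}$. For small $s$ this forces $k'>m/3$, and these levels have total mass $o(s)$.

For small $s$ the total is at most $2^{4-w}s$. Apply (2.6) to the restriction of $\mu$ to the piece, with $(1-2^{4-w})s$ in place of $s$. It shows that the piece contributes at least $(1-2^{4-w})s$ to $K_\mu(s)$. Hence
$$K_\mu(s)\ge(1-2^{4-w})\,s\,(dq+R(m)-o(q)).$$
Since $\gamma_p\to1$ and $w$ is arbitrary, this and (2.11) prove (2.8).

*Pairs.* Let $t\in B(j,k,i)$ and $t'\in B(j',k',i')$, where both boxes are active and $k'\ge k+2$. Every coordinate of $t'$ exceeds
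$$2^{-i'}\ge2^{L_{k'}-w-m}\ge2^{L_{k+1}+2-m},$$
and $t_l>a2^{-k}$ for $l\ne j$. So $G(t\vee t')>s$, by (2.10) at level $k+1$.

Both points of a pair counted in (2.9) lie in $\{G\le s\}$, which has mass $O(qs)$. The pairs in active boxes with $|k-k'|\le1$ have total mass $O(qs^2)$. In every other counted pair, one point lies in the part of $\{G\le s\}$ outside the active boxes. That part has mass at most $(d2^{1-w}+o(1))qs$. The left side of (2.9) is therefore at most $(C2^{-w}+o(1))q^2s^2$, with $C$ independent of $w$. □

**PROOF OF THEOREM 2.** We first turn $\mu$ into a member of $\mathcal F_M$. The boxes accumulate at the origin, so $G>0$ on $(0,1]^d$. Let $\tilde\mu$ have density $g=g_0+aG^2$. Then $g$ is continuous, positive on $(0,1]^d$ and at most $1+a$. We have $G\le G_{\tilde\mu}\le G+G^2$, and the mass added to $\{G\le s\}$ is at most $s^2$. Consequently
$$K_\mu(s-s^2)\le K_{\tilde\mu}(s)\le K_\mu(s)+s^2.$$
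Passing to $\tilde\mu$ increases the left side of (2.9) by at most $2s^2K_{\tilde\mu}(s)$.

The marginal densities $g_j$ of $\tilde\mu$ are continuous and, because of the base, at least $(1-2a)^{d-1}$. Let $\sigma\le1+a$ be the total mass of $\tilde\mu$, and let $F$ be the copula of $\tilde\mu/\sigma$. Its density at the image of $t$ under the marginal distribution functions is
$$\sigma^{d-1}g(t)\Big/\prod_jg_j(t_j)\le(1+a)^d(1-2a)^{-d(d-1)}.$$
For small $a$ this is at most $M$. The density is continuous on $[0,1]^d$ and positive on $(0,1]^d$.

The marginal transformations preserve the componentwise order. Hence $K(s)=K_{\tilde\mu}(\sigma s)/\sigma$, and $K_2$ is obtained by the corresponding rescaling. By Proposition 3, $F$ satisfies the general hypothesis of Proposition 2 and the second part of (2.4). The first part of (2.4) holds along any sequence for which
$$\frac{K_\mu(s)}{s\ell_n}\to c\quad\text{uniformly for }\frac1{n\ell_n^2}\le s\le\frac1n. \tag{2.12}$$

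Now take $\pi_k=d$ for all $k$. Then $R(m)=q-1$, so $K_\mu(s)\sim(d+1)s\log^*(1/s)$, and the same is true of $K$. Thus (2.12) holds along all $n$ with $c=d+1$, and Proposition 2 gives (1.1) and (1.5). □

**PROOF OF THEOREM 3.** In both parts, $F$ is obtained from the constructed measure as in the preceding proof.

(a) Take $\pi_k=d+k$. For fixed $k$, the integers $m$ for which $\Delta_k$ contains a restart of level $k$ form blocks of length $dD_k$, recurring with period $\pi_kD_k$.

Let $T$ be a large power of 2 and $Q=q(2T)$, so that $L_Q<T$ and $Q=\log^*T+O(1)$. Let $R^*(m)$ count the $k<Q$ for which $m$ is within $D_k$ of a block of level $k$. Then
$$\sum_{T\le m<2T}R^*(m)\le\sum_{k<Q}\Big(\frac T{\pi_kD_k}+2\Big)(d+2)D_k=O(T\log Q).$$
So $R^*(m)\le Q^{1/2}$ for all but $o(T)$ integers $m\in[T,2T)$. For such $m$ and all $m'$ with $|m'-m|\le Q$,
$$R(m')\le R^*(m)+\#\{k:D_k<Q\}+1=o(Q).$$
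The $n$ for which $\lfloor\log_2n\rfloor$ is such an $m$, for some $T$, form a set of logarithmic density one. Along this set, (2.8) gives (2.12) with $c=d$, and Proposition 2(b) applies.

(b) Take $\pi_k=d$ and put $m_r=2L_r+1$. For every $j$ and every sufficiently large $r$, add to $\mu$ a 1-needle of mass $2^{-m_r-r^2}$ in the box
$$\{t:\ 2^{-m_r}<t_j<2^{1-m_r},\ t_l\in J_{r+1}\text{ for all }l\ne j\}.$$
These boxes are disjoint from the earlier ones, since $t_j$ is again the smallest coordinate and $m_r<L_{r+1}$. The densities on them are at most $c_12^{-r^2}(2^{r+1}/a)^{d-1}\to0$. So the new measure $\mu'$ has a continuous density bounded by 1. The added needles form $d$ chains, whence $K_{\mu'}(s)\le K_\mu(s)+d\gamma_1s$. The general hypothesis of Proposition 2 therefore persists.

Let $2^{-m_r-3r^2}\le s<2^{-m_r-r^2}$, so that $q=r$. The new needles with index $r$ ensure that $G_{\mu'}>s$ on every $B(j,k,i)$ with $i<m_r$, since such a box has $k\le r$. The boxes with $i\ge m_r$ and $L_k\ge3r^2$ have total mass $O(s)$. The added chains contribute $O(s)$.

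There remain the base and the $o(r)$ levels with $L_k<3r^2$. By the proof of Proposition 3, the base and the levels below $p$ together contribute $o(rs)$, and every other level contributes $O(s)$. Thus $K_{\mu'}(s)=o(rs)$ uniformly in the stated range.

For $n=2^{m_r+2r^2}$ we have $\ell_n=r+O(1)$, so $\mu'$ satisfies (2.12) with $c=0$ along this subsequence. As $K_2\le K^2$, both parts of (2.4) hold, and Proposition 2(b) gives $S_{n,\nu}/b_n\to_P0$. □

## BIBLIOGRAPHY

Alexander, K.S. (1987). Rates of growth and sample moduli for weighted empirical processes indexed by sets, *Probab. Theory Related Fields*, 75, 379-423.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes, *C. R. Math. Acad. Sci. Paris*, 334, 495-500.

Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes, *Ann. Statist.*, 7, 116-138.

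Einmahl, J.H.J. (1996). Extension to higher dimensions of the Jaeschke-Eicker result on the standardized empirical process, *Comm. Statist. Theory Methods*, 25, 813-822.

Fill, J.A. and Sun, A. (2024). On the probability of a Pareto record, arXiv:2402.17220.

Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas, *J. Amer. Statist. Assoc.*, 88, 1034-1043.

Giné, E. and Koltchinskii, V. (2006). Concentration inequalities and asymptotic results for ratio type empirical processes, *Ann. Probab.*, 34, 1143-1216.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals, *Ann. Statist.*, 7, 108-115.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm, *Pacific J. Math.*, 11, 649-660.

Linial, N. (1992). Locality in distributed graph algorithms, *SIAM J. Comput.*, 21, 193-201.

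Mason, D.M. (1983). The asymptotic distribution of weighted empirical distribution functions, *Stochastic Process. Appl.*, 15, 99-109.
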